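# An arctic circle in spline recovery from noiseless and noisy moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Castro and Mijoule recover a spline of degree $d$ from $m+1$ moments of its $(d+1)$-th derivative. The first $d+1$ moments come from the boundary conditions and are noiseless. We determine, knot by knot, what these moments are worth when they are too few to identify the $s$ knots. We give an estimator that attains the optimal variance for every knot and every jump, and we express this variance through a constrained equilibrium measure. For nearly equispaced knots and $d+1=2\tau s$, the error on a knot at $t$ is exponentially smaller than the noise exactly when $t^2+\tau^2>1$. When $m$ is large compared with $s$, a second transition occurs on the ellipse $t^2+2\tau^2=1$. We also prove that the constrained total variation program misses the exponential gain on every interval, and that it creates a number of spurious knots proportional to $s$.

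*Keywords:* Super-resolution; Non-uniform splines; Prony's method; Cramér–Rao bound; Constrained equilibrium measure.

## 1. Introduction

### 1.1. Boundary conditions in spline recovery

Let $f$ be a spline of degree $d$ on $[-1,1]$ with $s$ unknown knots. De Castro and Mijoule [7] estimate $f$ from a noisy polynomial approximation and from the exact values of $f,\dots,f^{(d)}$ at $\pm1$. The derivative $f^{(d+1)}$ is a sum of $s$ spikes, and integration by parts turns the data into $m+1$ moments of this measure. The first $d+1$ moments carry no noise. The estimator of [7] imposes them as constraints in a total variation (TV) program.

The error bounds of [7] hardly see these constraints: essentially, $m$ is replaced by $m-d$ in the noise level. Yet $2s$ noiseless moments determine all the spikes, by Prony's method. We ask what happens before that point. If only a fraction $\tau<1$ of these $2s$ moments is noiseless, does every knot gain a little, or do some knots gain a lot?

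### 1.2. Spike deconvolution with noiseless moments

The gain is very uneven. Some knots are *frozen*: their optimal error is smaller than the noise by a factor exponential in $s$.

- For any separated support, we find the optimal error on each spike and attain it (Theorem 1).
- When the knots follow a density, we identify the frozen knots and their exponential rates (Theorem 2).
- We compute how the remaining gain is shared between the other locations and amplitudes (Theorem 3).
- We show that the TV program freezes no interval and creates many spurious knots (Theorem 4).

We assume that the amplitudes are bounded below, and Theorem 1 requires a noise level $\sigma\le m^{-C}$. We have not optimized $C$. This threshold is polynomial even though the noiseless moments can form an exponentially ill-conditioned system.

### 1.3. Previous works

Exact recovery of separated spikes by TV minimization is due to Candès and Fernandez-Granda [6]. It was transferred to splines in [5]. Localization under noise is studied in [2, 7, 9]. In the Fourier model, Li and Tang [14] reach the Cramér–Rao order $\sigma m^{-3/2}$ for the locations, up to a logarithm. These bounds gain at most a power of $m$ over the noise.

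The Cramér–Rao bound under constraints is classical [11]. The sets of spike trains with prescribed first moments are the Prony varieties of [1], where they are used for a fixed number of nearly colliding spikes.

The closest phenomenon occurs in numerical linear algebra. Kuijlaars [13] showed that the Lanczos method finds the eigenvalues in the saturated region of Rakhmanov's constrained energy problem [16, 8] exponentially fast; see also [4]. This is a statement about the Gauss quadrature of a *positive* measure with exact moments. The same regions describe the frozen parts of random tilings [3], and the circle $t^2+\tau^2=1$ already appears in [13, 16].

We borrow this potential theory, the energy method for discrete Coulomb gases [12], and the exchange algorithm of [10]. As far as we know, the estimation theory for signed spikes with noise, the second transition, and the failure of the TV program are new.

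## 2. General model and notation

Put $\operatorname{dist}(t,t')=|\arccos t-\arccos t'|$, and let $\omega$ be the arcsine law on $[-1,1]$. The normalized Chebyshev polynomials $\varphi_0=1$ and $\varphi_k=\sqrt2\,T_k$ are orthonormal for $\omega$. For a signed measure $\nu$, write $c_k(\nu)=\int\varphi_k\,d\nu$ and $\mathbf c(\nu)=(c_k(\nu))_{k=0}^m$. We observe
$$\mathbf y=\mathbf c(x)+\mathbf e,\qquad x=\sum_{j=1}^s a_j\delta_{t_j},\qquad t_1<\dots<t_s .$$
Here $e_k=0$ for $k\le d$, and $e_{d+1},\dots,e_m$ are independent centered Gaussian variables of variance $\sigma^2$.

We take $d=2n-1$ with $n\ge1$. An even value of $d$ gives more information than $d-1$ and less than $d+1$.

**Assumption 1.** We have $m\ge128$, $d<m$ and $1\le|a_j|\le m$. Moreover,
$$\operatorname{dist}(t_i,t_j)\ge \frac{5\pi}m\quad(i\ne j),\qquad \operatorname{dist}(t_j,\pm1)\ge\frac{5\pi}{2m}.$$

This is the separation condition of [7]. It implies $s\le m/5$, $|t_i-t_j|\ge50/m^2$ and $1-|t_j|\ge12/m^2$. In this section $C$ denotes absolute constants, which may change from line to line.

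### 2.1. A TV program and a refitting procedure

The estimator of [7] is
$$\hat x\in\arg\min\Big\{\tfrac12\|\mathbf c(\nu)-\mathbf y\|_2^2+\lambda\|\nu\|_{TV}\ :\ c_k(\nu)=y_k\text{ for }k\le d\Big\}.\tag{1}$$
There is always a solution with at most $m+2$ atoms [7, Lemma 10], and $\hat x=\sum_k\hat a_k\delta_{\hat t_k}$ will denote any such solution. Set
$$\lambda_0=4\sigma\sqrt{m\log(10m)},\qquad \Omega=\Big\{\big\|\textstyle\sum_ke_k\varphi_k\big\|_\infty\le\lambda_0\Big\}.$$
On $\Omega$ we have $\|\mathbf e\|_2\le\lambda_0$.

**Lemma 1** ([7], Lemmas 3 and 8 and the proof of Theorem 1). *Suppose that Assumption 1 holds.*

(a) *We have $\mathbb P(\Omega)\ge1-1/m$.*

(b) *There is a polynomial $\hat P$ of degree at most $m$ with $\|\hat P\|_\infty\le\lambda$ and $\int\hat P\,d\hat x=\lambda\|\hat x\|_{TV}$, whose coefficient on $\varphi_k$ is $y_k-c_k(\hat x)$ for every $k>d$.*

(c) *Let $\mathcal N_j=\{t:\operatorname{dist}(t,t_j)\le r_0/m\}$, where $r_0=1.0361$. On $\Omega$, if $\lambda\ge\lambda_0$, then*
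$$\sum_k|\hat a_k|\min\{m^2\min_j\operatorname{dist}(\hat t_k,t_j)^2,\ r_0^2\}\le236\lambda,\qquad \max_j|a_j-\hat x(\mathcal N_j)|\le221\lambda .$$

These bounds leave two questions open:

- What is the best possible error on a given spike?
- Does (1) attain it?

For the first question we refit the solution of (1). Suppose that $n<s$. Write $\vartheta=(a_1,t_1,\dots,a_s,t_s)$, and let $x_{\vartheta'}$ be the measure with parameters $\vartheta'$. For a set $A$ of $n$ indices, let $\ell_{A,u}$, $u\in A$, be the Lagrange polynomials of the nodes $(t_u)_{u\in A}$. Let $\zeta$ collect the parameters of the spikes outside $A$.

Given a trial value $\zeta'$, subtract the corresponding $s-n$ spikes from the $2n$ noiseless moments, and find the other $n$ spikes by Prony's method. Call the resulting parameter vector $\Phi(\zeta')$, and put $\Psi(\zeta')=\mathbf c(x_{\Phi(\zeta')})$. Lemma 3 below shows that these maps are well defined near $\zeta$.

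**Algorithm 1.**

1. Solve (1) with $\lambda=\lambda_0$. Among the atoms with $|\hat a_k|\ge1/(2m+4)$, choose a maximal family at mutual distance at least $4/m$. Give each chosen point the mass that $\hat x$ puts within distance $4/m$ of it. This is the pilot estimate $(a_j^0,t_j^0)_j$.
2. Start from any set $A$ of $n$ indices, and form its Lagrange polynomials with the pilot nodes. While $|\ell_{A,u}(t_i^0)|>2$ for some $u\in A$ and $i\notin A$, exchange $u$ and $i$.
3. From the pilot value $\zeta_0$, make two Gauss–Newton steps
$$\zeta_{l+1}=\zeta_l+D\Psi(\zeta_l)^+(\mathbf y-\Psi(\zeta_l)),$$
where $+$ denotes the pseudo-inverse.
4. Return $\tilde x=x_{\Phi(\zeta_2)}$.

Each exchange at least doubles a Vandermonde determinant, so there are $O(n^2\log m)$ exchanges. The number $s$ need not be known. We assume exact arithmetic.

### 2.2. Contribution

**Definition 1.** Let $J$ be the Jacobian of $\vartheta'\mapsto\mathbf c(x_{\vartheta'})$ at $\vartheta$, and let
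$$V=\{h\in\mathbb R^{2s}:(Jh)_k=0\text{ for }k\le d\}.$$
For a coordinate $\xi$ of $\vartheta$ and an index $j$, put
$$v(\xi)=\max_{h\in V\setminus\{0\}}\frac{h_\xi^2}{\|Jh\|_2^2},\qquad \Lambda_j=\min_{|A|=n,\ j\notin A}\ \sum_{u\in A}|\ell_{A,u}(t_j)|.$$

The number $\sigma^2v(\xi)$ is the constrained Cramér–Rao bound. The number $\Lambda_j\ge1$ is the smallest Lebesgue function with which one can interpolate at $t_j$ from $n$ other knots.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Suppose that Assumption 1 holds, $n<s$ and $\sigma\le m^{-C}$.*

(i) Size of the variance: *for $\xi\in\{a_j,t_j\}$,*
$$m^{-C}\Lambda_j^{-2}\le\sqrt{v(\xi)}\le m^C\Lambda_j^{-2}.$$

(ii) Upper bound: *there are standard Gaussian variables $Z_\xi$ such that, on $\Omega$, the measure $\tilde x$ has $s$ spikes and all its coordinates satisfy*
$$\Big|\frac{\tilde\xi-\xi}{\sigma\sqrt{v(\xi)}}-Z_\xi\Big|\le\frac1m .$$

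(iii) Lower bound: *for each $\xi$ and $0<r\le m$, there are parameters $\vartheta^\pm$ within $\sqrt\sigma$ of $\vartheta$, with the same noiseless moments, such that every estimator $\check\xi$ satisfies*
$$\max_\pm\ \mathbb P_{\vartheta^\pm}\Big(\pm\frac{\xi^\pm-\check\xi}{\sigma\sqrt{v(\xi)}}\ge r-\frac1m\Big)\ge\mathbb P\Big(Z_\xi\ge r+\frac1m\Big).$$

Thus a knot is frozen exactly when it is exponentially hard to reach by interpolation from the others. The proof rests on three lemmas.

**Lemma 2.** *Let $|A|=n$, and suppose that $|\ell_{A,u}(t_i)|\le M$ for all $u\in A$ and $i\notin A$, where $M\ge1$. Put $w_u=\max_{i\notin A}\ell_{A,u}(t_i)^2$ for $u\in A$, and $w_i=1$ for $i\notin A$. Then*
$$1\le\Lambda_j\sqrt{w_j}\le Mn\qquad\text{for all }j.$$

*Proof.* The case $j\notin A$ is immediate. Let $u\in A$. Interpolating $\ell_{A,u}$ at $t_u$ from any $n$ other knots gives $1\le\sqrt{w_u}\,\Lambda_u$.

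For $i\notin A$ and $\deg P<n$, solve the identity $P(t_i)=\sum_{k\in A}\ell_{A,k}(t_i)P(t_k)$ for $P(t_u)$. The result is the interpolation formula for the set $(A\setminus\{u\})\cup\{i\}$. Hence $\Lambda_u\le(1+(n-1)M)/|\ell_{A,u}(t_i)|$. ∎

**Lemma 3.** *Let $A$ be as in Lemma 2, with $M=3$. Then $\Phi$ is defined and smooth on a ball of radius $m^{-C}$ around $\zeta$. For $\xi\in\{a_j,t_j\}$, the first and second derivatives of the coordinate $\Phi_\xi$ are at most $m^Cw_j$ on this ball. Moreover, $\|\nabla\Phi_\xi(\zeta)\|_2\ge m^{-C}w_j$.*

*Proof.* Write $\ell_u=\ell_{A,u}$. The Hermite polynomials
$$H_u=\big(1-2\ell_u'(t_u)(t-t_u)\big)\ell_u^2,\qquad K_u=(t-t_u)\ell_u^2,\qquad u\in A,$$
form a basis of the polynomials of degree at most $d$. Testing against them shows that a motion of the spikes preserves the noiseless moments if and only if, for every $u\in A$,
$$\begin{pmatrix}\dot a_u\\ a_u\dot t_u\end{pmatrix}=-\sum_{i\notin A}\begin{pmatrix}H_u(t_i)&H_u'(t_i)\\K_u(t_i)&K_u'(t_i)\end{pmatrix}\begin{pmatrix}\dot a_i\\ a_i\dot t_i\end{pmatrix}.\tag{2}$$
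At a general point $\vartheta'$, write this relation as $\dot\vartheta'=\Xi(\vartheta')\dot\zeta'$.

Let $\mathcal B$ be the complex polydisc of radius $m^{-3}$ around $\vartheta$. On $\mathcal B$, each difference of two knots changes by a relative amount at most $1/(25m)$. Hence $|\ell_u(t_i)|$ changes by a factor between $0.9$ and $1.1$.

Since $\ell_u'/\ell_u=\sum_{k\in A\setminus\{u\}}(t-t_k)^{-1}$, each matrix entry in (2) is $\ell_u(t_i)^2$ times a holomorphic function bounded by $m^C$ on $\mathcal B$. So the two rows of $\Xi$ belonging to spike $j$ are bounded by $m^Cw_j$ on $\mathcal B$. By Cauchy's estimate, their derivatives obey a bound of the same form on the polydisc of half the radius.

Now integrate $\dot\vartheta'=\Xi(\vartheta')(\zeta'-\zeta)$ from $\vartheta$ for unit time. Since $w_j\le9$, the solution stays inside the smaller polydisc if $\|\zeta'-\zeta\|_2\le m^{-C}$ with $C$ large. Its endpoint has outside parameters $\zeta'$ and the correct noiseless moments.

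A measure with $n$ atoms is determined by its first $2n$ moments. The endpoint is therefore $\Phi(\zeta')$, and $\Phi$ agrees locally with the map given by the implicit function theorem. Thus $D\Phi=\Xi\circ\Phi$, and the upper bounds follow from the chain rule.

Finally, the matrix in (2) has determinant $\ell_u(t_i)^4$, and its entries are at most $m^C\ell_u(t_i)^2$. Each of its rows therefore has norm at least $m^{-C}\ell_u(t_i)^2$. Maximizing over $i$ gives the lower bound for $j\in A$. For $j\notin A$ it is trivial. ∎

**Lemma 4.** *For all $h\in\mathbb R^{2s}$, we have $\|Jh\|_2\ge m^{-C}\|h\|_2$.*

*Proof.* By [15], the Vandermonde matrix of $N$ consecutive frequencies at points that are $2\pi\delta$-separated modulo $2\pi$ has squared singular values at least $N-1/\delta$. Apply this to the points $\pm\arccos t_i$ and the frequencies $|k|\le(m-1)/2$. The lower bound is $0.6m-1$.

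Taking real even parts of minimal-norm interpolants gives polynomials $g_j$ of degree at most $(m-1)/2$ with $g_j(t_i)=\delta_{ij}$ and $\|g_j\|_\infty\le2$. For $\deg P\le m$ we have
$$\Big|\sum_i\big(h_{a_i}P(t_i)+a_ih_{t_i}P'(t_i)\big)\Big|\le\|P\|_\infty\|Jh\|_2.$$
The choice $P=(t-t_j)g_j^2$ bounds $a_jh_{t_j}$. The choice $P=g_j^2$, together with Markov's inequality, then bounds $h_{a_j}$. ∎

*Proof of Theorem 1.* Let $A$ satisfy the hypothesis of Lemma 3. Such a set exists, since a set maximizing the Vandermonde determinant has $M=1$.

The space $V$ is the range of $D\Phi(\zeta)$, and $D\Psi(\zeta)=JD\Phi(\zeta)$. By Lemmas 3 and 4, the singular values of $D\Psi(\zeta)$ lie between $m^{-C}$ and $m^C$, and the second derivatives of $\Psi$ are at most $m^C$. Furthermore,
$$v(\xi)=\max_{k\ne0}\frac{\langle\nabla\Phi_\xi(\zeta),k\rangle^2}{\|D\Psi(\zeta)k\|_2^2}=\|\nabla\Phi_\xi(\zeta)^\top D\Psi(\zeta)^+\|_2^2.\tag{3}$$
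It follows that
$$m^{-C}w_j\le\sqrt{v(\xi)}\le m^Cw_j,\qquad\xi\in\{a_j,t_j\}.\tag{4}$$
Together with Lemma 2, this proves (i).

For (ii), work on $\Omega$. By Lemma 1(c), each $\mathcal N_j$ contains an atom with $|\hat a_k|\ge1/(2m+4)$, and every such atom is within $m^C\sqrt\sigma$ of a knot. The total variation of $\hat x$ outside $\bigcup_j\mathcal N_j$ is at most $236\lambda_0$. So the pilot has exactly $s$ spikes, and its error is at most $m^C\sqrt\sigma$. In particular it lies in $\mathcal B$, and the set $A$ of Step 2 satisfies Lemma 3 at the true nodes.

Since $\mathbf y=\Psi(\zeta)+\mathbf e$, Taylor's formula gives
$$\|\zeta_{l+1}-\zeta-D\Psi(\zeta)^+\mathbf e\|_2\le m^C\|\zeta_l-\zeta\|_2\big(\|\zeta_l-\zeta\|_2+\|\mathbf e\|_2\big).$$
Hence $\|\zeta_1-\zeta\|_2\le m^C\sigma$, and $\zeta_2-\zeta=D\Psi(\zeta)^+\mathbf e+O(m^C\sigma^2)$. By Lemma 3,
$$\tilde\xi-\xi=h^*_\xi+O(m^Cw_j\sigma^2),\qquad h^*=D\Phi(\zeta)D\Psi(\zeta)^+\mathbf e.$$

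The vector $h^*$ minimizes $\|Jh-\mathbf e\|_2$ over $V$, so it does not depend on the random set $A$. The range of $D\Psi(\zeta)$ lies in the noisy coordinates. By (3), $h_\xi^*$ is therefore centered Gaussian with variance $\sigma^2v(\xi)$. By (4), the remainder is at most $\sigma\sqrt{v(\xi)}/m$ once the constant of the theorem is large enough.

For (iii), let $k$ attain the maximum in (3), with $\|D\Psi(\zeta)k\|_2=1$ and $\langle\nabla\Phi_\xi(\zeta),k\rangle>0$. Put $\vartheta^\pm=\Phi(\zeta\pm r\sigma k)$. The same Taylor bounds give
$$\pm(\xi^\pm-\xi)\ge(r-1/m)\,\sigma\sqrt{v(\xi)},\qquad \|\mathbf c(x_{\vartheta^+})-\mathbf c(x_{\vartheta^-})\|_2\le2\sigma(r+1/m).$$
Consider the test that selects $\vartheta^+$ when $\check\xi>\xi$. By the Neyman–Pearson lemma, one of its two error probabilities is at least $\mathbb P(Z_\xi\ge r+1/m)$. ∎

## 3. Non-uniform spline reconstruction

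### 3.1. Notations

Let $f$ be a spline of degree $d$ with knots $t_j$, and let $a_j$ be the jump of $f^{(d)}$ at $t_j$. In [7] one observes the boundary values of $f,\dots,f^{(d)}$ exactly. One also observes the inner products $\langle f,\varphi_k^{(d+1)}\rangle$, $d<k\le m$, with independent Gaussian errors of variance $\sigma^2$.

Given the boundary values, these data are equivalent to $\mathbf y$ with $x=f^{(d+1)}$ [7, Lemma 5]. Every finitely supported measure on $(-1,1)$ with the same noiseless moments comes from a unique spline with the same boundary values [7, §3.3]. This applies to $\tilde x$ and to $x_{\vartheta^\pm}$, so both bounds of Theorem 1 hold for splines.

**Assumption 2.** There is a fixed continuous probability density $\rho>0$ on $[-1,1]$ such that
$$\Big|\int_{-1}^{t_j}\rho-\frac{j-1/2}{s}\Big|\le\frac1{4s}\qquad\text{for all }j.$$

We identify densities with measures, and constants may now depend on $\rho$. The knots are $c/s$-separated for some $c>0$. Let $I_1,\dots,I_s$ be the consecutive intervals of $\rho$-mass $1/s$, so that $t_j\in I_j$.

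Define the logarithmic potential and energy by
$$U^\nu(t)=-\int\log|t-u|\,d\nu(u),\qquad\mathcal E(\nu)=\int U^\nu\,d\nu.$$
For $0<\tau<1$, let $\mu_\tau$ be the minimizer of $\mathcal E$ among the measures $0\le\nu\le\rho$ of mass $\tau$. By [16, 8], it is unique. It is characterized by the existence of a constant $F$ such that $U^{\mu_\tau}\le F$ on $\operatorname{supp}\mu_\tau$ and $U^{\mu_\tau}\ge F$ on $\operatorname{supp}(\rho-\mu_\tau)$.

Put $G_\tau=F-U^{\mu_\tau}$. The maximum principle for potentials [17] gives
$$G_\tau\ge0\ \text{ on }\mathbb C,\qquad G_\tau=0\ \text{ on }\operatorname{supp}(\rho-\mu_\tau).\tag{5}$$
Since $\mu_\tau\le\rho$, the modulus of continuity of $G_\tau$ is $O(\delta\log(1/\delta))$, uniformly in $\tau$.

We shall round measures to sets of knots. For $0\le\nu\le\rho$, let $A(\nu)$ be the set of indices $j$ at which $\lfloor s\nu(I_1\cup\dots\cup I_j)\rfloor$ increases. This set has $\lfloor s\|\nu\|_{TV}\rfloor$ elements, and it contains every $j$ with $\nu(I_j)=\rho(I_j)$. The distribution functions of $s\nu$ and $\sum_{j\in A(\nu)}\delta_{t_j}$ differ by at most $2$.

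### 3.2. Frozen knots

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\tau=n/s<1$. Then, for $\xi\in\{a_j,t_j\}$,*
$$\sqrt{v(\xi)}=\exp\big(-2s\,G_\tau(t_j)+O(\log m)\big),$$
*with a constant depending only on $\rho$. Moreover, $G_\tau(\pm1)>0$.*

So any fixed fraction of noiseless moments freezes a positive fraction of the knots, provided that $\log m=o(s)$.

*Proof.* Let $A=A(\mu_\tau)$, which has $n$ elements. The function $t\mapsto\log\max(|t-t_k|,c/s)$ has variation $O(\log s)$ on $[-1,1]$. Integrate it by parts against $\sum_{u\in A}\delta_{t_u}-s\mu_\tau$. Removing the truncation and the possible term $u=k$ costs $O(\log s)$. Hence, for every $k$,
$$\sum_{u\in A\setminus\{k\}}\log|t_k-t_u|=-sU^{\mu_\tau}(t_k)+O(\log s).$$

If $i\notin A$, then $I_i$ meets $\operatorname{supp}(\rho-\mu_\tau)$, so $sG_\tau(t_i)=O(\log s)$. For $u\in A$ and $i\notin A$, it follows that
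$$\log|\ell_{A,u}(t_i)|=s\big(G_\tau(t_i)-G_\tau(t_u)\big)+O(\log s)=-sG_\tau(t_u)+O(\log s).$$
By (5), Lemma 2 applies with $M=s^C$. It gives $\log\Lambda_j=sG_\tau(t_j)+O(\log s)$ for every $j$. Theorem 1(i), which does not involve $\sigma$, now gives the formula.

Let $g$ be the Green function of the complement of $[-1,1]$ with pole at infinity. Then $G_\tau-\tau g$ is harmonic in this complement, including at infinity, and it is nonnegative on the boundary. Hence $G_\tau(\pm(1+\delta))\ge\tau\operatorname{arcosh}(1+\delta)$. If $G_\tau(\pm1)$ were zero, this would contradict the modulus of continuity. ∎

### 3.3. Variance of the other knots

Define $v_0(\xi)$ like $v(\xi)$, with $\mathbb R^{2s}$ in place of $V$. Then $\sigma^2v_0(\xi)$ is the Cramér–Rao bound when all $m+1$ moments are noisy. The ratio $v/v_0\in[0,1]$ measures the effect of the noiseless moments.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Fix a rational $\tau\in(0,1)$, and let $s\to\infty$ with $n=\tau s$, $m/(s\log s)\to\infty$ and $\log m=o(s)$. Then, weakly,*
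$$\frac1s\sum_j\frac{v(a_j)}{v_0(a_j)}\,\delta_{t_j}\to(\rho-2\mu_\tau)_+,\qquad \frac1s\sum_j\frac{v(t_j)}{v_0(t_j)}\,\delta_{t_j}\to\min(\rho,\,2\rho-2\mu_\tau).$$

Each noiseless moment thus removes one unit of relative variance, and these units are distributed according to $\mu_\tau$. At each point they are spent on the jumps first, and only then on the locations.

*Proof.* Write $\mu=\mu_\tau$.

*Step 1: reduction to a projection.* Put $\gamma_j=\sqrt{3(1-t_j^2)}/m$. In the coordinates $\alpha_j=h_{a_j}$ and $\beta_j=a_jh_{t_j}/\gamma_j$,
$$(Jh)_k=\sum_j\big(\alpha_j\varphi_k(t_j)+\beta_j\gamma_j\varphi_k'(t_j)\big).$$
Let $\mathcal D(\theta)=\sum_{|k|\le m}e^{ik\theta}$. Then
$$\sum_{k=0}^m\varphi_k(\cos\theta)\varphi_k(\cos\theta')=\tfrac12\big(\mathcal D(\theta-\theta')+\mathcal D(\theta+\theta')\big).$$
We have $\mathcal D(0)\sim2m$, $\mathcal D'(0)=0$ and $-\mathcal D''(0)\sim2m^3/3$. For $l\le2$, we also have $|\mathcal D^{(l)}(\theta)|\le Cm^l/|\sin(\theta/2)|$.

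The angles $\pm\arccos t_j$ are $c/s$-separated modulo $2\pi$. By Gershgorin's theorem, the eigenvalues of $J^\top J$ in the new coordinates are therefore $m+O(s\log s)$. Uniformly in $\xi$, we get
$$v(\xi)/v_0(\xi)=\Pi_{\xi\xi}+o(1),$$
where $\Pi$ is the orthogonal projection onto $V$ in these coordinates.

*Step 2: a random minor.* Let $W$ be the $2s\times2n$ matrix with value rows $(t_j^k)_{k<2n}$ and derivative rows $\gamma_j(kt_j^{k-1})_{k<2n}$. Its range is $V^\perp$. Choose a set $B$ of $2n$ rows with probability proportional to $\det(W_B)^2$. By the Cauchy–Binet formula,
$$\mathbb P(\xi\notin B)=\frac{\det(W^\top W-W_\xi^\top W_\xi)}{\det(W^\top W)}=\Pi_{\xi\xi}.\tag{6}$$

Let $b_j\in\{0,1,2\}$ be the number of rows of $B$ at $t_j$, and let $D(B)$ be the number of derivative rows in $B$. Put $\nu_B=\sum_jb_j\,\rho|_{I_j}$. This measure has mass $2\tau$ and satisfies $\nu_B\le2\rho$. The next lemma is proved in Appendix A.

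**Lemma 5.** *Put $L(B)=-s^2\mathcal E(\nu_B)+2n\log s-2D(B)\log(m/s)$. Then*
$$\log\det(W_B)^2\le L(B)+Cs.$$
*If each derivative row of $B$ comes with the value row of the same knot, then also $\log\det(W_B)^2\ge L(B)-Cs$.*

*Step 3: a comparison set.* Put $\mu'=\min(2\mu,\rho)$ and $\mu''=(2\mu-\rho)_+$. Round $\mu'$ as in §3.1, and round $\mu''$ in the same way with ceilings in place of floors. The two cardinalities add up to $2n$.

Let $B_0$ contain the value rows of the union of these two sets and the derivative rows of their intersection. Then $D(B_0)\le s\|\mu''\|_{TV}+1$. The distribution function $E$ of $\nu_{B_0}-2\mu$ is $O(1/s)$ and vanishes outside $[-1,1]$. Therefore
$$\mathcal E(\nu_{B_0})-\mathcal E(2\mu)=-\int_{-1}^1\big(U^{\nu_{B_0}+2\mu}\big)'E\,dt=O(1/s),$$
because the Hilbert transform is bounded on $L^2$.

*Step 4: concentration.* By (5), we have $2\mu=2\rho\ge\nu_B$ wherever $G_\tau>0$. Hence
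$$\mathcal E(\nu_B)-\mathcal E(2\mu)=\mathcal E(\nu_B-2\mu)+4\int G_\tau\,d(2\mu-\nu_B)\ge\mathcal E(\nu_B-2\mu).$$
The probability of $B$ is at most $\det(W_B)^2/\det(W_{B_0})^2$, and there are at most $4^s$ sets $B$. By Lemma 5, with probability at least $1-e^{-s}$,
$$s^2\mathcal E(\nu_B-2\mu)+2\big(D(B)-s\|\mu''\|_{TV}-1\big)\log(m/s)\le Cs.\tag{7}$$

For a compactly supported measure $\nu$ with bounded density and total mass zero, we have $\mathcal E(\nu)=\int_0^\infty|\hat\nu(u)|^2\,du/u\ge0$. Take any sequence of sets satisfying (7). Since $\log m=o(s)$, we get $\nu_B\to2\mu$ weakly. Since $m/s\to\infty$, we get $D(B)/s\le\|\mu''\|_{TV}+o(1)$.

Let $\eta$ be a weak limit of the counting measures of the derivative rows, divided by $s$. Each knot has at most one value row, so $2\mu-\eta\le\rho$. Hence $\eta\ge\mu''$, and the bound on $D(B)$ forces $\eta=\mu''$.

The derivative rows are thus distributed as $\mu''$ and the value rows as $\mu'$. Taking expectations and using (6) gives the limits $\rho-\mu'$ and $\rho-\mu''$, as claimed. ∎

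### 3.4. Failure of the TV program

For an interval $I\subset[-1,1]$, put
$$\operatorname{err}_I(\nu)=\sup\Big\{\int\psi\,d(\nu-x):\ \psi\text{ is 1-Lipschitz on }\mathbb R\text{ and vanishes outside }I\Big\}.$$
Fix $\tau<1$, and let $m$ be polynomial in $s$. On every compact interval where $G_\tau>0$, Theorems 1 and 2 show that $\operatorname{err}_I(\tilde x)$ is exponentially small on $\Omega$. The solution of (1) matches the same noiseless moments, but it behaves very differently.

Put $\tau_*=\max_t\pi\rho(t)\sqrt{1-t^2}$. We have $\tau_*>1$, because $\rho\ne\omega$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Fix $K\ge1$, a rational $\tau\in(0,\tau_*)$ and an interval $I$ of positive length. Let $s\to\infty$ with*
$$n=\tau s,\qquad m\le s^K,\qquad\sigma\ge s^{-K},\qquad\lambda_0\le\lambda\le1/500.$$
*For large $s$, the following holds with probability at least $1-2/s$.*

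(i) No freezing: *$\operatorname{err}_I(\hat x)\ge s^{-C}$, where $C$ depends only on $\rho,\tau,K$ and $I$.*

(ii) Spurious knots: *$\hat x$ has at least $\big(2\tau\omega(I)-\rho(I)-o(1)\big)s$ atoms in $I$.*

The interval $I$ contains about $\rho(I)s$ true knots. The excess in (ii) is therefore proportional to $s$ whenever $\tau\omega(I)>\rho(I)$, which always holds near $\pm1$.

We shall use the following lemma, proved in Appendix B.

**Lemma 6.** *In the setting of Theorem 4, there is a fixed arc $\Gamma_0$ with the following property. For every $p>0$ there is $p'>0$ such that, for large $s$, the following implication holds. Let $\theta_j\in(0,\pi)$ satisfy $\cos\theta_j\in\mathcal N_j$, and let $R$ be a trigonometric polynomial of degree at most $2n$ with $\|R\|_\infty\le1$. If $|R(\theta_j)|+|R'(\theta_j)|\le s^{-p'}$ for all $j$, then $|R|\le s^{-p}$ on $\Gamma_0$.*

*Proof of Theorem 4.* Put $N=2n=d+1$ and $\nu=\hat x-x$. By strict convexity, $\mathbf c(\nu)$ does not depend on the choice of solution.

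*Step 1: the first noisy moment is not predicted.* We show that, for $\epsilon=s^{-C_1}$ with $C_1$ large,
$$\mathbb P\big(\Omega\cap\{|c_N(\nu)|\le\epsilon\}\big)\le1/s.\tag{8}$$
Fix all the noise variables except $e_N$. Suppose that the event in (8) occurs for two values $\eta_1,\eta_2$ of $e_N$. Let $x_1,x_2$ be corresponding solutions, and let $P_1,P_2$ be their polynomials from Lemma 1(b).

Computing $\int(P_1-P_2)\,d(x_1-x_2)$ in two ways gives
$$\|\mathbf c(x_1-x_2)\|_2^2+\Big(\lambda\|x_1\|_{TV}-\!\int\! P_2\,dx_1\Big)+\Big(\lambda\|x_2\|_{TV}-\!\int\! P_1\,dx_2\Big)=(\eta_1-\eta_2)\,c_N(x_1-x_2).$$
The three terms on the left are nonnegative. The right side is at most $2\epsilon$, since $|\eta_1|,|\eta_2|\le\lambda_0$.

By Lemma 1(c), we have $|x_1|(\mathcal N_j)\ge1/2$. So $x_1$ has an atom $\cos\theta_j\in\mathcal N_j$, of sign $\varsigma_j$, at which $\lambda-\varsigma_jP_2\le4\epsilon$.

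The function $\lambda-\varsigma_jP_2(\cos\theta)$ is nonnegative, and its second derivative is at most $\lambda m^2$ by Bernstein's inequality. Its derivative at $\theta_j$ is therefore at most $m\sqrt\epsilon$ in modulus. The function $\lambda-\varsigma_jP_1(\cos\theta)$ has a double zero at $\theta_j$.

Let $R(\theta)$ be the part of degree at most $N$ of $(P_1-P_2)(\cos\theta)$. The discarded coefficients are $-c_k(x_1-x_2)$, so the discarded part has supremum norm at most $2\sqrt{m\epsilon}$. Hence
$$\|R\|_\infty\le1,\qquad|R(\theta_j)|+|R'(\theta_j)|\le m^2\sqrt\epsilon.$$
Given $p$, Lemma 6 applies if $C_1$ is large enough. Jensen's inequality for the polynomial $e^{iN\theta}R(\theta)$ in the variable $e^{i\theta}$ then gives
$$\frac{|\eta_1-\eta_2-c_N(x_1-x_2)|}{\sqrt2}\le\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log|R|\Big)\le s^{-p|\Gamma_0|/2\pi}.$$

Choosing first $p$ and then $C_1$ large, we obtain $|\eta_1-\eta_2|\le s^{-K-1}$. The event thus confines $e_N$ to an interval of this length. The density of $e_N$ is at most $s^K$, which proves (8).

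From now on, assume that $\Omega$ holds and that $|c_N(\nu)|>\epsilon$. Comparing $\hat x$ with $x$ in (1) gives $\|\nu\|_{TV}\le2sm+1$. Recall that $\nu$ annihilates all polynomials of degree less than $N$.

*Step 2: proof of (i).* Let $I'$ be an open interval whose closure lies in the interior of $I$. By Runge's theorem and symmetrization, there is a polynomial $h$ with real coefficients such that $h(0)=1$ and $|h(e^{i\theta})|\le1/2$ whenever $\cos\theta\notin I'$.

Choose $k=O(\log s)$ with $2^{-k}\|\nu\|_{TV}\le\epsilon/2$, and define
$$P(\cos\theta)=\operatorname{Re}\big(e^{-iN\theta}h(e^{i\theta})^k\big).$$
For large $s$, the polynomial $P-T_N$ has degree less than $N$. Hence $|\int P\,d\nu|>\epsilon/\sqrt2$.

Let $0\le\chi\le1$ be a fixed Lipschitz function equal to $1$ on $I'$ and to $0$ outside $I$. Then $|\int(1-\chi)P\,d\nu|\le\epsilon/2$, and so $|\int\chi P\,d\nu|\ge\epsilon/5$. Since $\|P\|_\infty\le s^C$, Markov's inequality bounds the Lipschitz constant of $\chi P$ by a power of $s$. This proves (i).

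*Step 3: proof of (ii).* Every monic polynomial $P$ of degree $N$ satisfies $|\int P\,d\nu|\ge2^{-N}\epsilon$. The least possible maximum of $|P|$ on $\operatorname{supp}\nu$ is therefore at least $2^{-N}s^{-C}$.

By Chebyshev's alternation theorem and the divided difference formula, this least maximum equals
$$\Big(\sum_{z\in Z}\ \prod_{z'\in Z\setminus\{z\}}|z-z'|^{-1}\Big)^{-1}$$
for some set $Z\subset\operatorname{supp}\nu$ of $N+1$ points. Hence $\prod_{z'\ne z}|z-z'|\ge2^{-N}s^{-C}$ for every $z\in Z$.

Take logarithms and sum over $z$. By lower semicontinuity, every weak limit of the normalized counting measures of $Z$ has energy at most $\log2$. The only such probability measure on $[-1,1]$ is $\omega$ [17]. Thus $Z$ has $(2\tau\omega(I)+o(1))s$ points in $I$. At most $\rho(I)s+2$ of them are true knots, and the others are atoms of $\hat x$. ∎

## 4. The example of equispaced knots

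Let $\rho=1/2$, and let $\omega_u$ be the arcsine law on $[-\sqrt{1-u^2},\sqrt{1-u^2}]$. The equilibrium measure is Rakhmanov's example [16]:
$$\mu_\tau=\int_0^\tau\omega_u\,du,\qquad \frac{d\mu_\tau}{dt}=\frac1\pi\arcsin\min\Big(1,\frac\tau{\sqrt{1-t^2}}\Big).$$
Indeed, integrating the Green functions of these intervals gives $G_\tau(t)=0$ for $t^2+\tau^2\le1$, and
$$G_\tau(t)=\int_{\sqrt{1-t^2}}^\tau\operatorname{arcosh}\frac{|t|}{\sqrt{1-u^2}}\,du>0\qquad\text{for }t^2+\tau^2>1 .$$
These formulas verify the characterization in §3.1.

Put $\phi(t)=\frac4\pi\arcsin\big(\tau/\sqrt{1-t^2}\big)$. In the regime of Theorem 3, the ratios $v/v_0$ are as follows.

| Zone | Jump | Location |
|---|---|---|
| $t^2+2\tau^2<1$ | $1-\phi(t)$ | $1$ |
| $t^2+\tau^2<1<t^2+2\tau^2$ | tends to $0$, but is at least $m^{-C}$ | $2-\phi(t)$ |
| $t^2+\tau^2>1$ | $m^{O(1)}e^{-4sG_\tau(t)}$ | $m^{O(1)}e^{-4sG_\tau(t)}$ |

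The limits in the first two rows are local averages. The last row holds for each knot.

Take for instance $\tau=1/2$, so that there is one noiseless moment per knot. The knots with $|t|>\sqrt3/2$, about 13% of the total, are frozen. The variance of the central jumps is divided by three. The locations with $|t|<1/\sqrt2$ gain nothing in the limit.

Theorem 2 is uniform in $n$, and
$$2G_\tau(1)=(1+\tau)\log(1+\tau)+(1-\tau)\log(1-\tau)\ge\tau^2.$$
So the outermost knots gain more than any power of $m$ as soon as $d^2/(s\log m)\to\infty$.

Finally, $\tau_*=\pi/2$. For $1\le\tau<\pi/2$, the boundary conditions alone determine the spline among those with $s$ knots. Theorem 4 shows that the error of (1) is nevertheless at least a negative power of $s$ on every interval.

## Appendix A. Proof of Lemma 5

We use Hilbert's inequality [15]: for $\delta$-separated points $t_j$, the matrix $\big((t_j-t_k)^{-1}\big)_{j\ne k}$ has operator norm at most $\pi/\delta$. In our setting it gives
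$$\sum_{j\ne k}\frac{u_jb_k}{t_j-t_k}=O(s)\qquad\text{whenever }\max_j|u_j|=O(1/s).\tag{9}$$
Put $S=\sum_{j\ne k}b_jb_k\log|t_j-t_k|$, and let $D_2$ be the number of knots with $b_j=2$.

Let $t_j+\kappa_j$ be the $\rho$-barycenter of $I_j$. For $j\ne k$, the $\rho\otimes\rho$-average of $\log|t-t'|$ over $I_j\times I_k$ is
$$\log|t_j-t_k|+\frac{\kappa_j-\kappa_k}{t_j-t_k}+O\big((j-k)^{-2}\big).$$
For $j=k$, the average is $-\log s+O(1)$. Using (9) and $\sum_jb_j^2=2n+2D_2$, we obtain
$$S=-s^2\mathcal E(\nu_B)+(2n+2D_2)\log s+O(s).\tag{10}$$

Attach a variable $z_p$ to each row $p\in B$, and let $t_{j(p)}$ be the knot of that row. Up to sign, $\det W_B$ is obtained from $\prod_{p<q}(z_q-z_p)$ by applying $\gamma_{j(p)}\partial_{z_p}$ for each derivative row and then setting $z_p=t_{j(p)}$. Cauchy's estimate gives
$$\log\det(W_B)^2\le2D(B)\log\frac{\sqrt3\,s}m+\max_{|z_p-t_{j(p)}|\le1/s}\ \sum_{p\ne q}\log|z_p-z_q|.$$

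Pairs at the same knot contribute at most $2D_2\log(2/s)$. For the other pairs, write $z_p-z_q=(t_{j(p)}-t_{j(q)})(1+w)$ and use $\log|1+w|\le\operatorname{Re}w+|w|^2/2$. The linear terms sum to $O(s)$ by (9), and the quadratic terms sum to $O(s)$ by separation. These pairs therefore contribute at most $S+O(s)$. With (10), this proves the upper bound.

Under the additional hypothesis, $D_2=D(B)$, and $W_B$ is a confluent Vandermonde matrix with rescaled rows. Hence
$$\log\det(W_B)^2=S+2\sum_{j:\,b_j=2}\log\gamma_j=S-2D(B)\log m+O(s),$$
because $\sum_j|\log(1-t_j^2)|=O(s)$. Now (10) gives the lower bound. ∎

## Appendix B. Proof of Lemma 6

Choose $\kappa>\tau$ and an arc $\Gamma\subset(0,\pi)$ on which $\pi\rho(\cos\theta)\sin\theta\ge\kappa$. Let $\Gamma_0$ be its middle third. By Assumptions 1 and 2, the $\theta_j$ are $c/s$-separated. Every subarc of $\Gamma$ of length $l$ contains at least $\kappa sl/\pi-C$ of them. We keep only the $\theta_j$ that lie in $\Gamma$.

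Put $\delta=L(\log s)/s$, where $L\ge1$ will be chosen below. In the half-plane $\operatorname{Im}z>-\delta$, define the Blaschke products
$$q_j(z)=\frac{z-\theta_j}{z-\theta_j+2i\delta},\qquad q=\prod_jq_j,\qquad Q_j=q/q_j .$$
We estimate them with the identity $\prod_{k\ge1}\big(1+X^2/(\pi k)^2\big)=\sinh X/X$. By separation,
$$|Q_j(\theta_j)|\ge\prod_{k\ge1}\Big(1+\frac{4\delta^2s^2}{c^2k^2}\Big)^{-1}\ge s^{-CL}.\tag{11}$$

Let $\theta\in\Gamma_0$. For $k$ up to a fixed multiple of $s$, the $k$-th node on either side of $\theta$ lies within $\pi(k+C)/(\kappa s)$ of it. The same identity, with $X=2\kappa s\delta$, gives
$$-\log|q(\theta)|^2=\sum_j\log\Big(1+\frac{4\delta^2}{(\theta-\theta_j)^2}\Big)\ge4\kappa s\delta-O(\log\log s).\tag{12}$$

The function $g(z)=e^{2inz}R(z)$ is a polynomial of degree at most $4n$ in $e^{iz}$. It is therefore bounded by $e^{4n\delta}=s^{4\tau L}$ in the half-plane. Choose constants $\alpha_j,\beta_j$ such that
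$$g_0=\sum_j(\alpha_j+\beta_jq_j)Q_j^2$$
has the same value and derivative as $g$ at every node.

This amounts to one triangular $2\times2$ system per node. For large $s$ we have $|q_j'(\theta_j)|=1/(2\delta)\ge1$, and Cauchy's estimate gives $|Q_j'(\theta_j)|\le1/\delta\le s$. With (11), these bounds show that $|g_0|\le s^{CL-p'}$ in the half-plane.

The function $(g-g_0)/q^2$ is bounded and holomorphic in the half-plane, and $|q|=1$ on its boundary. The maximum principle and (12) give, on $\Gamma_0$,
$$|R|\le s^{CL-p'}+s^{-4\kappa L+o(1)}\big(s^{4\tau L}+s^{CL-p'}\big).$$
Choose $L$ with $4(\kappa-\tau)L\ge p+1$, and then $p'\ge CL+p+1$. ∎
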